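# Degenerate reversible perturbations of Langevin dynamics as sums of squares of divergence-free vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Stratonovich perturbation of the overdamped Langevin dynamics is reversible when its vector fields are divergence-free for the target measure [A. Abdulle, G. A. Pavliotis and G. Vilmart, C. R. Math. 2019]. We prove a converse. Under two conditions on the Lie brackets of the fields, both weaker than Hörmander's condition with bounded step, every reversible Stratonovich perturbation has the same law as one driven by finitely many divergence-free fields. The perturbation may be degenerate and its rank may vary. More generally, we determine exactly when a rotation of the noise makes all the fields divergence-free: one explicit vector field must vanish modulo the $2\times2$ minors of the noise matrix. In particular, every sub-Laplacian of rank at least two on a compact manifold, for any smooth measure, is a finite sum of squares of divergence-free horizontal fields. Examples show that neither bracket condition can be dropped.

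**Résumé.** Sous deux hypothèses sur les crochets de Lie, nous montrons que toute perturbation de Stratonovich réversible de la dynamique de Langevin, même dégénérée, a la même loi qu'une perturbation donnée par un nombre fini de champs à divergence nulle. Nous caractérisons les familles de champs qu'une rotation du bruit ramène à ce cas. Aucune des deux hypothèses ne peut être supprimée.

## 1. Introduction

Averages against a density $\pi=Z^{-1}e^{-V}$ on $\mathbb R^d$ are often computed by following a diffusion that leaves $\pi$ invariant. The basic choice is the overdamped Langevin dynamics, with generator $\mathcal L=\Delta-\nabla V\cdot\nabla$. An added drift can speed it up [9], at the price of reversibility. Abdulle, Pavliotis and Vilmart [1] proposed adding a Stratonovich noise instead. With several independent noises, as mentioned in [1] and used in [13], the dynamics is

$$dX=-\nabla V(X)\,dt+\sqrt2\sum_{i=1}^m g_i(X)\circ d\beta^i_t+\sqrt2\,dW_t. \tag{1}$$

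Its generator is $\mathcal L+\sum_i\mathcal A_i^2$, where $\mathcal A_i=g_i\cdot\nabla$. All functions and fields in this note are smooth, and *reversible* means that the generator is symmetric in $L^2(\pi)$ on test functions. By [1, Theorem 1.1], applied to each noise, (1) is reversible if every field is divergence-free:

$$\operatorname{div}_\pi g_i:=\pi^{-1}\operatorname{div}(\pi g_i)=0. \tag{2}$$

We ask whether all reversible Stratonovich perturbations arise in this way. Set

$$M=\sum_i g_ig_i^T,\qquad b=\sum_i(\operatorname{div}_\pi g_i)\,g_i .$$

The symmetric operator with diffusion matrix $M$ is

$$\mathcal L_M:=\operatorname{div}_\pi(M\nabla\,\cdot\,)=\sum_i\mathcal A_i^2+b\cdot\nabla. \tag{3}$$

A nonzero vector field is never a symmetric operator, so (1) is reversible if and only if $b=0$. For one noise this is equivalent to (2). For several noises it is much weaker. For instance, the projections of the coordinate vectors onto a round sphere satisfy $b=0$, and none of them is divergence-free.

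The law of (1) depends on the fields only through $M$ and $b$. The question is therefore whether there are fields $h_1,\dots,h_N$ with

$$\sum_j h_jh_j^T=M,\qquad \operatorname{div}_\pi h_j=0. \tag{4}$$

In that case $\mathcal L_M=\sum_j(h_j\cdot\nabla)^2$. We call $(h_j)$ a *rotation* of $(g_i)$ if $h_j=\sum_iR_{ji}g_i$ for a smooth $N\times m$ matrix function $R$ with $R^TR=I_m$. Every rotation satisfies the first equation in (4).

Without the divergence constraint, sums of squares are well understood. Elworthy, Le Jan and Li [6] showed that, in constant rank at least two, a drift in the range of $M$ can be absorbed into the noise. Measure-preserving diffusions are described at the level of the generator in [3].

Work on (4) has mostly concerned the Laplace–Beltrami operator. D'Atri and Nickerson [5] studied the case $N=d$, and Paus [16] solved it locally for analytic metrics with $d\ge3$. Bryant [4] raised the global question on closed three-manifolds. There Gromov [8] had found divergence-free frames with no metric condition, and Lin [12] found such frames that are orthonormal up to a scalar function. Group invariance gives solutions on compact symmetric spaces [7] and, in the degenerate case, on unimodular Lie groups [2]. We know of no general result for degenerate $M$, which is the natural case in (1).

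Our results hold on any manifold $\mathcal X$ of dimension $d\geq2$ without boundary, with any smooth positive density $\pi$. We use two hypotheses.

**(H1)** At every point, the $g_i$ and their iterated brackets span a space of dimension at least two.

**(H2)** For some $s$, every iterated bracket is a linear combination, with smooth coefficients, of those of length at most $s$.

Both follow from Hörmander's condition with step $s$. Hypothesis (H2) also holds for involutive families. By Noetherianity, it holds for polynomial fields on $\mathbb R^d$ and for analytic fields on a compact manifold.

**Theorem 1.1 (Converse of the reversibility theorem).** *Assume (H1) and (H2). Then $\sum_i\mathcal A_i^2$ is symmetric in $L^2(\pi)$ if and only if it equals $\sum_{j=1}^N(h_j\cdot\nabla)^2$ for finitely many fields with $\operatorname{div}_\pi h_j=0$. One can take $N$ to depend only on $d,m,s$.*

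Where the rank is at least two, the matrix $M$ and the target can be prescribed independently.

**Theorem 1.2 (Perturbations of rank at least two).** *Assume (H2) and $\operatorname{rank}M\ge2$ everywhere. Then (4) has a solution for every $\pi$. In particular, this holds for every bracket-generating sub-Riemannian structure of rank at least two on a compact manifold.*

Both theorems follow from one criterion. Let $\mathcal I$ be the ideal of smooth functions that are locally combinations of the $2\times2$ minors of the matrix $(g_1,\dots,g_m)$. It does not depend on the coordinates. For vector fields, we write $v\equiv v'$ if the components of $v-v'$ belong to $\mathcal I$.

**Theorem 1.3 (The only obstruction).** *Assume (H1) and (H2). The family $(g_i)$ has a rotation consisting of divergence-free fields if and only if*

$$b\equiv0. \tag{5}$$

*One can take $N$ to depend only on $d,m,s$.*

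**Theorem 1.4 (Both hypotheses are needed).** *The conclusion of Theorem 1.1 fails*

*(a) for a polynomial family on $\mathbb R^2$, with Gaussian target, that is elliptic outside one point;*

*(b) for a smooth family of constant rank two on $\mathbb T^3$, with uniform target.*

*Remark 1.* Suppose that $\mathcal G=\sum_i\mathcal A_i^2+f\cdot\nabla$ satisfies $\mathcal G^*\pi=0$, without being reversible. By (3), the field $h_0=f-b$ is divergence-free. Under (H1), (H2) and (5), $\mathcal G$ is therefore the generator of

$$dX=h_0\,dt+\sqrt2\sum_jh_j\circ d\beta^j_t,$$

in which every field preserves $\pi$. This covers the underdamped Langevin dynamics with at least two degrees of freedom. On a compact manifold, the stochastic flow of such an equation preserves $\pi$ almost surely [11, Lemma 4.3.1]. Independent samples from $\pi$ then remain independent when they are moved by the same noise.

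*Remark 2.* On $\mathbb R^2$, write $\pi h_j=J\nabla H_j$, where $J$ is the rotation by a right angle. Then (4) says that the map $(H_j)$ induces the metric $\pi^2J^TMJ$. For $M>0$ this is the isometric immersion problem solved by Nash [15], and Theorem 1.3 extends his result for the plane to degenerate metrics. Local analytic realizations of generic degenerate metrics were obtained by Kossowski [10]. Extra noises are needed in general: for $M=I$, the choice $N=2$ forces $e^{-2V}|dx|^2$ to be flat, that is, $\Delta V=0$. We do not determine the least $N$.

## 2. Proof of the main results

We follow the plan of Nash [15]: set aside a small nondegenerate part, approximate the rest by fast oscillations, and absorb the error in the part set aside. Degeneracy creates two difficulties. The oscillating fields must be exactly divergence-free while remaining combinations of the $g_i$. Also, where $M$ has rank one, both the cutoffs and the errors must respect (5). The first two lemmas deal with these points. The third is an implicit function theorem for potentials, in which the degeneracy plays no role.

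**Notation.** Let $g_1,\dots,g_q$ be the iterated brackets of length at most $s$, beginning with the given fields. By (H2), the $C^\infty$-module that they generate is closed under brackets. We regard $\mathbb R^m$ as a subspace of $\mathbb R^q$. For a function $u$ with values in $\mathbb R^q$, set

$$g(u)=\sum_lu_lg_l,\qquad Du=\operatorname{div}_\pi g(u).$$

The rows of the required matrix $R$ are $\mathbb R^m$-valued functions $\sigma_j$ such that

$$\sum_j\sigma_j\sigma_j^T=I_m,\qquad D\sigma_j=0. \tag{6}$$

For a symmetric $m\times m$ matrix function $G$, define the vector field

$$B(G)=\sum_{i,k\le m}\Big(G_{ik}\operatorname{div}_\pi g_i+\tfrac12\mathcal A_iG_{ik}\Big)g_k .$$

Then $B(I_m)=b$. For $\mathbb R^m$-valued $\sigma$, expansion gives

$$(D\sigma)\,g(\sigma)-B(\sigma\sigma^T)=\tfrac12\sum_{i,k}\sigma_k\big[(\mathcal A_i\sigma_i)g_k-(\mathcal A_k\sigma_i)g_i\big]\equiv0, \tag{7}$$

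because the components of $(\mathcal A_i\phi)g_k-(\mathcal A_k\phi)g_i$ are combinations of minors for every function $\phi$.

A cover is *coloured* if it is locally finite, consists of relatively compact open sets, and splits into $d+1$ families of pairwise disjoint sets. Every open cover has a coloured refinement, obtained by thickening the simplices of a fine triangulation one dimension at a time.

Let $O$ be open. We call $u\in C_c^\infty(O;\mathbb R^m)$ an *amplitude in $O$* if there are a phase $\phi\in C^\infty(O)$ and functions $u_0=u,u_1,u_2,\ldots\in C_c^\infty(O;\mathbb R^m)$ such that $\xi=(g_l\cdot\nabla\phi)_{l\le q}$ vanishes nowhere and

$$\xi\cdot u_0=0,\qquad \xi\cdot u_{k+1}=-Du_k\quad(k\ge0). \tag{8}$$

Only the first $m$ components of $\xi$ enter (8), and these are allowed to vanish simultaneously.

**Lemma 2.1 (Decomposition).** *Let $G$ be positive definite with $B(G)\equiv0$. Every open cover has a coloured refinement $(O_\nu)$ such that*

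$$G=\sum_\nu\sum_{a=1}^{m+d-2}u^{\nu,a}(u^{\nu,a})^T,$$

*where each $u^{\nu,a}$ is an amplitude in $O_\nu$.*

*Proof. Step 1: a normal form.* Fix a point $p$. By (H1), some $g_i(p)$ with $i\le m$ is nonzero. Choose a function $\tau$ such that $\eta=(\mathcal A_i\tau)_{i\le m}\neq0$ near $p$, and put $A=\eta^TG\eta$ and $e_0=G\eta/A$. The matrix $G-Ae_0e_0^T$ is nonnegative with kernel $\mathbb R\eta$. Hence, near $p$,

$$G=Ae_0e_0^T+\sum_{i=1}^{m-1}e_ie_i^T,\qquad \eta\cdot e_0=1,\qquad \eta\cdot e_i=0\quad(i\geq1),$$

for a smooth basis $e_0,\dots,e_{m-1}$. Complete $\tau$ to coordinates $(\tau,y^1,\dots,y^{d-1})$ using first integrals of $g(e_0)$. Then

$$g(e_0)=\partial_\tau,\qquad g(e_i)=\sum_\mu f_i^\mu\,\partial_{y^\mu}\quad(i\ge1).$$

Thus $\mathcal I=\sum_\mu\mathcal I_\mu$ near $p$, where $\mathcal I_\mu$ is generated by $f_1^\mu,\dots,f_{m-1}^\mu$. In the chart, $\pi$ denotes the density in these coordinates.

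Consider the fields whose $y$-components, restricted to the $\tau$-line through $p$, vanish to infinite order at $p$. They form a module closed under brackets, and their values at $p$ span a line. By (H1), they do not include all the $g(e_i)$. So there is a least $k\ge0$ with $\partial_\tau^kf_i(p)\ne0$ for some $i$, say $i=1$. After a linear change of $y$, every component of $\partial_\tau^kf_1(p)$ is nonzero. Put

$$F=\prod_\mu f_1^\mu\in\bigcap_\mu\mathcal I_\mu,\qquad K=k(d-1).$$

On a small coordinate box $U$ around $p$, none of the functions $\partial_\tau^kf_1^\mu$ and $\partial_\tau^KF$ vanishes. In particular, $F$ has at most $K$ zeros on each $\tau$-line in $U$. Moreover, every $r\in C_c^\infty(U)$ can be written as

$$r=\partial_\tau a+Fc,\qquad \operatorname{supp}a\cup\operatorname{supp}c\subset\operatorname{supp}r. \tag{9}$$

To see this, write $r=(\partial_\tau^KF)\tilde r$ and move the $K$ derivatives onto $\tilde r$ by the Leibniz rule.

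*Step 2: two kinds of amplitudes.* Let $O\subset U$ be open and $\alpha\in C_c^\infty(O)$. For $i\ge1$, the function $\alpha e_i$ is an amplitude in $O$: take $\phi=\tau$ and $u_{n+1}=-(Du_n)e_0$.

We claim that $u_0=\alpha e_0/\pi$ is an amplitude in $O$ if $\partial_\tau\alpha\in\mathcal I_\mu$ for some $\mu$. Take $\phi=y^\mu$. The field $\partial_\tau^kf_1\cdot\partial_y$ is an iterated bracket of $g(e_0)$ and $g(e_1)$, and its $y^\mu$-component never vanishes. Hence $\xi$ never vanishes. Also $\xi\cdot u_0=0$ and $Du_0=\partial_\tau\alpha/\pi\in\mathcal I_\mu$.

Suppose that $u_n$ has been constructed with $Du_n\in\mathcal I_\mu$. Since $\xi\cdot e_i=f_i^\mu$ for $i\geq 1$, there is $\tilde u\in C_c^\infty(O;\mathbb R^m)$ with $\xi\cdot\tilde u=-Du_n$. Write $\pi D\tilde u=\partial_\tau a+Fc$ by (9), and set $u_{n+1}=\tilde u-ae_0/\pi$. Then (8) holds and $Du_{n+1}=Fc/\pi\in\mathcal I_\mu$. The claim follows by induction.

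*Step 3: cutoffs.* Let $\mathcal C_U$ be the algebra of functions $\chi\in C^\infty(U)$ for which $\partial_\tau\chi$ is a smooth multiple of $F$. It contains nonnegative bumps that are positive at any given point $(\tau_0,y_0)$ and have arbitrarily small support. Indeed, take $\chi_1(\tau)\chi_2(y)$, with $\chi_1'$ supported away from the finitely many zeros of $F(\cdot,y_0)$ and $\chi_2$ supported close to $y_0$. By the Stone–Weierstrass theorem, $\mathcal C_U$ is uniformly dense in the continuous functions on each compact subset of $U$.

Choose the boxes subordinate to the given cover, and take a coloured refinement $(O_\nu)$, with each $O_\nu$ inside a box $U_\nu$. Summing bumps, we obtain $\chi_\nu\in\mathcal C_{U_\nu}\cap C_c^\infty(O_\nu)$ with no common zero. Set $w=1/\sum_\nu\chi_\nu^2$ and $M_G=\sum_{i,k}G_{ik}g_ig_k^T$. In the normal form on $U_\nu$,

$$M_G\nabla\chi_\nu\equiv A(\partial_\tau\chi_\nu)\,\partial_\tau\equiv0 .$$

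Hence $M_G\nabla w\equiv0$, and therefore

$$B(wG)=wB(G)+\tfrac12M_G\nabla w\equiv0 .$$

*Step 4: splitting.* Fix $\nu$ and work in $U_\nu$. With $\Lambda=\pi^2wA>0$, we have

$$wG=\frac{\Lambda}{\pi^2}\,e_0e_0^T+w\sum_{i\ge1}e_ie_i^T .$$

Apply (7) to each term. Since $g(e_i)\equiv0$ for $i\geq1$, we get

$$0\equiv B(wG)\equiv\frac{\partial_\tau\Lambda}{2\pi^2}\,\partial_\tau .$$

Thus $\partial_\tau\Lambda=\sum_\mu r_\mu$ with $r_\mu\in\mathcal I_\mu$.

For $\mu\ge2$, let $\Lambda_\mu$ be a $\tau$-primitive of $r_\mu$ plus an element of $\mathcal C_{U_\nu}$. By density, we can make $\Lambda_\mu$ uniformly as close as we wish to $\Lambda/(d-1)$ on $\operatorname{supp}\chi_\nu$. Put $\Lambda_1=\Lambda-\sum_{\mu\ge2}\Lambda_\mu$. Then every $\Lambda_\mu$ is positive on $\operatorname{supp}\chi_\nu$, and $\partial_\tau\Lambda_\mu-r_\mu$ is a multiple of $F$.

It follows that $\alpha_\mu=\chi_\nu\sqrt{\Lambda_\mu}$ is smooth and $\partial_\tau\alpha_\mu\in\mathcal I_\mu$. By Step 2, the $d-1$ functions $\alpha_\mu e_0/\pi$ and the $m-1$ functions $\chi_\nu\sqrt w\,e_i$ are amplitudes in $O_\nu$. Their squares $uu^T$ add up to $\chi_\nu^2wG$. Summing over $\nu$ gives $G$. ∎

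**Potentials.** We next construct a differential operator whose values solve $D\sigma=0$. The idea of trading bracket directions for horizontal derivatives is familiar from Rumin's complex [17].

For a field $v$, put $D_v\psi=\operatorname{div}_\pi(\psi v)$, and write $D_l=D_{g_l}$. A direct computation gives $D_{[v,v']}=[D_v,D_{v'}]$. Expanding commutators, we can write $D_l=\sum_{i\le m}D_iT_{il}$, where the $T_{il}$ have order at most $s-1$ and form the identity matrix for $l\le m$. The operator $T=(T_{il})$ maps $\mathbb R^q$-valued functions to $\mathbb R^m$-valued ones. It fixes the latter and satisfies $DT=D$.

By (H2), $[g_l,g_r]=\sum_kc_{lr}^kg_k$ with smooth coefficients. For a skew-symmetric $q\times q$ matrix function $\Psi$, called a *potential*, define

$$(\delta\Psi)_k=\sum_lD_l\Psi_{kl}-\tfrac12\sum_{l,r}c_{lr}^k\Psi_{lr},\qquad P=T\delta .$$

Then

$$D\delta\Psi=\tfrac12\sum_{k,l}\big([D_k,D_l]-D_{[g_k,g_l]}\big)\Psi_{kl}=0 .$$

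So $P$ has order at most $s$, takes values in $\mathbb R^m$, and satisfies $DP=0$. For a finite family $\psi=(\Psi^j)$ of potentials, set

$$Q(\psi)=\sum_j(P\Psi^j)(P\Psi^j)^T .$$

**Lemma 2.2 (Oscillations).** *Let $u$ be an amplitude in $O$. For each $\lambda\geq1$ there is a pair $\psi_\lambda$ of potentials, compactly supported in $O$, such that*

$$uu^T=Q(\psi_\lambda)+\sum_{l=1}^{2s+1}c_l(\lambda)\,Q(\psi_l), \tag{10}$$

*where the real numbers $c_l(\lambda)$ tend to zero as $\lambda\to\infty$.*

*Proof.* For $z\in\mathbb C$ we have $\delta(e^{z\phi}\Psi)=e^{z\phi}(z\Psi\xi+\delta\Psi)$. Applying $D$ and taking the coefficient of $z$ gives

$$\xi\cdot\delta\Psi=-D(\Psi\xi). \tag{11}$$

Starting from $\Psi_{-1}=0$, define

$$v_k=u_k-\delta\Psi_{k-1},\qquad \Psi_k=\frac{v_k\xi^T-\xi v_k^T}{|\xi|^2}.$$

We claim that $\xi\cdot v_k=0$, so that $\Psi_k\xi=v_k$. For $k=0$ this is (8). If it holds for $k$, then (11), $D\delta=0$ and (8) give

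$$\xi\cdot\delta\Psi_k=-Dv_k=-Du_k=\xi\cdot u_{k+1},$$

which is the claim for $k+1$.

Let $z=\sqrt{-1}\,\lambda$ and $\Psi^\lambda=e^{z\phi}\sum_{k=0}^{s-1}z^{-k-1}\Psi_k$. Then

$$\delta\Psi^\lambda=e^{z\phi}\sum_{k=0}^{s-1}z^{-k}u_k+z^{-s}e^{z\phi}\,\delta\Psi_{s-1}.$$

The operator $T$ fixes the first term and has order at most $s-1$. Hence $e^{-z\phi}P\Psi^\lambda$ is a polynomial in $1/z$ of degree at most $s$, with constant term $u$.

Take $\psi_\lambda=(\operatorname{Re}\Psi^\lambda,\operatorname{Im}\Psi^\lambda)$. The exponential cancels in $Q(\psi_\lambda)$. So $Q(\psi_\lambda)=\Pi(1/\lambda)$ for a polynomial $\Pi$ of degree at most $2s$ with $\Pi(0)=uu^T$. Let $\ell_1,\dots,\ell_{2s+1}$ be the Lagrange polynomials for the nodes $1,\frac12,\dots,\frac1{2s+1}$. Then $\Pi(t)=\sum_l\ell_l(t)Q(\psi_l)$, and (10) holds with $c_l(\lambda)=\ell_l(0)-\ell_l(1/\lambda)$. ∎

The error in (10) is a small signed combination of fixed squares, and we now absorb such errors. Identify potentials with $\mathbb R^L$-valued functions, where $L=\binom q2$, and put

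$$n=2s,\qquad N_0=L\binom{d+n}{d}.$$

In a chart, a family $\psi$ of $N_0$ potentials is an $L\times N_0$ matrix function. Its derivatives of order at most $n$ stack into a square matrix $j\psi$. We say that $\psi$ is *free* where $j\psi$ is invertible. The next lemma is a higher-order version of Nash's perturbation theorem; compare [8]. We prove it by Moser's iteration [14], arranged as in [18].

**Lemma 2.3 (Absorption).** *In a chart, let $\psi_0$ be a compactly supported family of $N_0$ potentials that is free on an open set $\Omega$. Let $\varphi_1,\dots,\varphi_p$ be potentials compactly supported in $\Omega$. For all sufficiently small $c\in\mathbb R^p$, there is a family $\psi$ of $N_0$ potentials, with $\psi-\psi_0$ compactly supported in $\Omega$, such that*

$$Q(\psi)=Q(\psi_0)+\sum_lc_lQ(\varphi_l).$$

*Proof.* For a matrix kernel $E(x,y)$, put $\mathcal JE(x)=\big(\partial_x^\gamma E(x,y)|_{y=x}\big)_{|\gamma|\le n}$. By Taylor's formula, $\mathcal JE=0$ if and only if $E=O(|x-y|^{n+1})$ locally. This is equivalent to the vanishing on the diagonal of all derivatives of $E$ of order at most $n$. The property is preserved by $E(x,y)\mapsto E(y,x)^T$.

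Since $P$ has order at most $n/2$, it suffices to solve $e(\psi):=\mathcal JE_\psi=0$, where

$$E_\psi(x,y)=\psi_0(x)\psi_0(y)^T+\sum_lc_l\varphi_l(x)\varphi_l(y)^T-\psi(x)\psi(y)^T .$$

Let $\|\cdot\|_r$ denote the $C^r$ norm, let $\Sigma=\bigcup_l\operatorname{supp}\varphi_l$, and assume $|c|\le1$. Fix a small $\varepsilon>0$, and consider families such that

$$\|\psi-\psi_0\|_n\le\varepsilon,\qquad \operatorname{supp}(\psi-\psi_0)\subset\{\operatorname{dist}(\cdot,\Sigma)\le\varepsilon\}. \tag{12}$$

For these, $j\psi$ is uniformly invertible on the $2\varepsilon$-neighbourhood of $\Sigma$, which lies in $\Omega$. The error $e(\psi)$ is supported in $\Sigma\cup\operatorname{supp}(\psi-\psi_0)$. Define $v$, with the same support as $e(\psi)$, by

$$v^T=\tfrac12(j\psi)^{-1}e(\psi).$$

Then $\mathcal J\big[\psi(x)v(y)^T-\frac12E_\psi\big]=0$. Adding the transposed kernel gives

$$\mathcal J\big[\psi(x)v(y)^T+v(x)\psi(y)^T\big]=e(\psi).$$

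Consequently, for any increment $w$,

$$\|e(\psi+w)\|_0\le C\|v-w\|_n+C\|w\|_n\|w\|_0. \tag{13}$$

Since $v(x)$ is a smooth function of $(x,c,j\psi(x))$, the chain rule and interpolation give

$$\|v\|_0\le C\|e(\psi)\|_0,\qquad \|v\|_r\le C_r(1+\|\psi\|_{r+n}). \tag{14}$$

Let $S_\theta$ be convolution at scale $1/\theta$ with a smooth kernel that is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\dots,11n$. For $\theta\ge1$,

$$\|S_\theta v\|_r\le C\|v\|_r,\qquad \|S_\theta v\|_{r+n}\le C_r\theta^n\|v\|_r,\qquad \|v-S_\theta v\|_n\le C\theta^{-10n}\|v\|_{11n}.$$

Take $\theta_0\ge2$ and $\theta_{k+1}=\theta_k^{3/2}$. Define $\psi_{k+1}=\psi_k+w_k$, where $w_k=S_{\theta_k}v_k$ and $v_k$ is associated with $\psi_k$ as above. We prove by induction that $\psi_k$ satisfies (12) and

$$\|e(\psi_k)\|_0\le\theta_k^{-4n}. \tag{15}$$

All constants below are independent of $k$ and $\theta_0$.

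Suppose that both properties hold up to index $k$. For $i\le k$,

$$\|w_i\|_0\le C\theta_i^{-4n},\qquad \|w_i\|_n\le C\theta_i^{-3n},$$

and step $i$ enlarges the support by at most $\theta_i^{-1}$. So $\psi_{k+1}$ satisfies (12) if $\theta_0$ is large.

By (14), the numbers $a_i=1+\|\psi_i\|_{r+n}$ satisfy $a_{i+1}\le C_r\theta_i^na_i$. We have $\prod_{i<k}\theta_i^n\le\theta_k^{2n}$ and $C_r^k\le C_r'\theta_k^n$. Therefore

$$\|v_k\|_r\le C_r''\,\theta_k^{3n}\quad\text{for every }r. \tag{16}$$

Now (13), together with (16) for $r=11n$, gives

$$\|e(\psi_{k+1})\|_0\le C\theta_k^{-7n}\le\theta_k^{-6n}=\theta_{k+1}^{-4n}$$

if $\theta_0$ is large. Fix such a $\theta_0$. Since $\|e(\psi_0)\|_0\le C|c|$, the induction starts when $c$ is small.

Finally, (16) and interpolation give, for every $r$,

$$\|w_k\|_r\le C_r\|w_k\|_0^{1/2}\|w_k\|_{2r}^{1/2}\le C_r'\theta_k^{-n/2}.$$

Thus $\psi_k$ converges in $C^\infty$. Its limit satisfies (12) and $e(\psi)=0$. ∎

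*Proof of Theorem 1.3.* If (6) holds, summing (7) over the $\sigma_j$ gives $b=B(I_m)\equiv0$.

Conversely, assume (5). Take a coloured cover by coordinate patches, with cutoffs $\rho_\alpha$ compactly supported in them, such that the sets $\Omega_\alpha=\{\rho_\alpha\ne0\}$ cover $\mathcal X$. Let $\psi^\alpha$ consist of $\varepsilon_\alpha\rho_\alpha$ times a basis of the $\mathbb R^L$-valued polynomials of degree at most $n$. This family is free on $\Omega_\alpha$. Choose the numbers $\varepsilon_\alpha>0$ so small that

$$G=I_m-\sum_\alpha Q(\psi^\alpha)$$

is positive definite. By (7) and $DP=0$, we have $B(G)\equiv b\equiv0$.

Apply Lemma 2.1 to $G$ and the cover $(\Omega_\alpha)$. Assign each $O_\nu$, with its amplitudes, to an index $\alpha$ such that $O_\nu\subset\Omega_\alpha$. Each $\alpha$ receives finitely many amplitudes, because $\Omega_\alpha$ is relatively compact.

Fix $\alpha$ and expand each of its amplitudes $u$ by (10), with pairs $\psi^u_\lambda$. The potentials in the error terms do not depend on $\lambda$, and their coefficients tend to zero. For a large value $\lambda=\lambda_\alpha$, Lemma 2.3 therefore gives a family $\tilde\psi^\alpha$, supported in the same patch, with

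$$Q(\psi^\alpha)+\sum_uuu^T=Q(\tilde\psi^\alpha)+\sum_uQ(\psi^u_{\lambda_\alpha}).$$

Summing over $\alpha$ expresses $I_m$ as a locally finite sum of terms $\sigma\sigma^T$ with $D\sigma=0$.

Functions $\sigma$ with disjoint supports can be replaced by their sum. Both covers are coloured, so we obtain (6) with

$$N=(d+1)\big(N_0+2(m+d-2)\big).$$

Since $q$ is bounded in terms of $m$ and $s$, this completes the proof. ∎

*Proof of Theorem 1.1.* If $\sum_i\mathcal A_i^2$ is symmetric, then $b=0$. Theorem 1.3 gives a solution of (4). Applying (3) to both families, we get $\sum_i\mathcal A_i^2=\mathcal L_M=\sum_j(h_j\cdot\nabla)^2$. The other implication is that of [1]: a divergence-free field is skew-symmetric in $L^2(\pi)$, so its square is symmetric. ∎

*Proof of Theorem 1.2.* At each point some $2\times2$ minor is nonzero. Hence (H1) holds, $\mathcal I$ contains every function, and (5) is automatic. ∎

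*Remark 3.* Suppose that (H2) holds only locally, as it does for every analytic or bracket-generating family. One can then choose $s$ and $P$ separately in each patch. The same proof gives a locally finite family $(h_j)$ in place of a finite one.

## 3. Examples

We first illustrate the criterion (5), and then prove Theorem 1.4.

**A perturbation of varying rank.** On $\mathbb R^2$, take the Grushin fields $g_1=\partial_1$ and $g_2=x_1^k\partial_2$, with $k\ge1$. They satisfy Hörmander's condition, and

$$\mathcal I=(x_1^k),\qquad b=-(\partial_1V)\,\partial_1-x_1^{2k}(\partial_2V)\,\partial_2 .$$

If $\sum_jh_jh_j^T=M$, the second component of each $h_j$ is bounded by $|x_1|^k$, and hence is divisible by $x_1^k$. So every such family is a rotation of $(g_1,g_2)$. By Theorem 1.3, problem (4) is solvable if and only if $x_1^k$ divides $\partial_1V$.

For the warped Gaussian target used in [1], with warping parameter $\gamma$,

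$$V=\frac{x_1^2}{100}+(x_2+\gamma x_1^2-100\gamma)^2,\qquad \partial_1V=x_1\Big(\frac1{50}+4\gamma(x_2+\gamma x_1^2-100\gamma)\Big).$$

The reversible sampler with generator $\mathcal L+\mathcal L_M$ is therefore a divergence-free Stratonovich perturbation when $k=1$. It is not one for any $k\ge2$.

*Proof of Theorem 1.4(a).* Let $\pi$ be the standard Gaussian density on $\mathbb R^2$, and let $v=(-x_2,x_1)^T$. Let $H_3$ and $H_4$ be the real and imaginary parts of $(x_1+\sqrt{-1}\,x_2)^4$. Take the polynomial fields

$$g_1=x_1v,\qquad g_2=x_2v,\qquad g_i=\pi^{-1}J\nabla(\pi H_i)\quad(i=3,4).$$

Their $\pi$-divergences are $-x_2,\ x_1,\ 0,\ 0$, so $b=0$. The radial components of $g_3$ and $g_4$ have no common zero outside the origin. Hence $M$ is positive definite there. Near the origin,

$$M=|x|^2vv^T+O(|x|^6).$$

Suppose that (4) holds. Then $h_j=O(|x|^2)$, and the quadratic Taylor parts $p_j$ of the $h_j$ satisfy $\sum_jp_jp_j^T=|x|^2vv^T$. It follows that $x\cdot p_j=0$, so $p_j=\ell_jv$ for a linear function $\ell_j$. The linear part of $\operatorname{div}_\pi h_j=0$ is $v\cdot\nabla\ell_j=0$. This forces $\ell_j=0$ for every $j$, a contradiction. ∎

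*Proof of Theorem 1.4(b).* Use angular coordinates $(x,y,z)$ on $\mathbb T^3$. Let $f_1,f_2,\dots$ list the real Fourier basis in $(x,y)$, with each element appearing infinitely often. Let $\eta_k\ge0$ be a nonzero bump supported in $(\frac1{k+1},\frac1k)$. Choose $\varepsilon_k>0$ so small that

$$f=\sum_k\varepsilon_k\,\eta_k(z)f_k(x,y)$$

is smooth and $|\partial_zf|<1$. Put $v_1=\partial_x$, $v_2=\partial_y+f\partial_z$ and $p_\pm=\frac12(1\pm\partial_zf)$. Consider the four fields

$$\sqrt{p_\pm}\,(\cos x\;v_1\pm\sin x\;v_2),\qquad \sqrt{p_\pm}\,(\mp\sin x\;v_1+\cos x\;v_2).$$

Their diffusion matrix $M=v_1v_1^T+v_2v_2^T$ has constant rank two.

For the pair $(v_1,v_2)$, the field $b$ equals $(\partial_zf)v_2$. Rotating the pair by the angle $\pm x$ adds $\mp v_2$ to it. For the four fields we therefore get

$$b=\sum_\pm p_\pm(\partial_zf\mp1)\,v_2+\tfrac12M\nabla(p_++p_-)=0 .$$

So the perturbation is reversible.

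Suppose that (4) holds. Each $h_j$ lies in the range of $M$, so $h_j=a_jv_1+c_jv_2$ with smooth coefficients and $\sum_jc_j^2=1$. Each $h_j$ is tangent to the boundary of the slab $\frac1{k+1}\le z\le\frac1k$. Integrating $\operatorname{div}(zh_j)=c_jf$ over this slab gives

$$\int\eta_k(z)\Big(\int_{\mathbb T^2}f_k\,c_j\,dx\,dy\Big)dz=0 .$$

The inner integral thus vanishes at some height in the slab. Let $k\to\infty$ along the indices for which $f_k$ is a given basis function. We find that every Fourier coefficient of $c_j(\cdot,\cdot,0)$ is zero. This holds for every $j$, and contradicts $\sum_jc_j^2=1$. ∎
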